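\documentclass[11pt]{article}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{A Short Proof of Sharp Gaussian Stability\\ for Rademacher Sums}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5em}

\begin{abstract}
Let \(S=\sum_i a_i\eps_i\) be a Rademacher sum of variance one and let \(G\) be
standard Gaussian. Gao and Qian proved that
\(\E|S|^p\le\E|G|^p-(\E|G|^p-1)\sum_i a_i^4\) for all real \(p\ge4\). We give a
short, self-contained proof of this inequality and its equality cases, with no
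case distinction in the exponent or the coefficients and no numerical
estimates. We lower all squared coefficients at the same speed, pass the
released variance to a Gaussian, and compare the result with the same process
started from a single sign. The argument applies to even test functions whose
fourth derivative increases on the half-line, and it shows that the inequality
is reversed for \(3\le p\le4\).
\end{abstract}

\section{Introduction}

Let \(\eps_1,\ldots,\eps_n\) be independent uniform signs, and let \(G\) be a
standard Gaussian variable independent of them. Throughout, \(a\in\R^n\)
satisfies \(\sum_i a_i^2=1\), and
\[
S=\sum_{i=1}^n a_i\eps_i,\qquad q=\sum_{i=1}^n a_i^4,\qquad \mu_p=\E|G|^p .
\]
For \(p\ge2\), the sharp Khintchine inequality states that \(\E|S|^p\le\mu_p\)
\cite{Haagerup}. At \(p=4\) the deficit is explicit:
\begin{equation}\label{eq:fourth}
\E S^4=3-2q .
\end{equation}
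The Gaussian stability problem asks which multiple of \(q\) can be subtracted
from \(\mu_p\) at other exponents.

\subsection{Main results}

Jakimiuk \cite{Jakimiuk} obtained a deficit \(c_pq\) with \(c_p>0\) for
\(p\ge3\), by exchanging signs for Gaussians one at a time, and conjectured that
the best constant is \(\mu_p-1\). A deficit of order \(q\) for \(p\ge4\) also
follows from the \(L_p\)--\(L_4\) inequality of Bara\'nski, Murawski, Nayar, and
Oleszkiewicz \cite{BMNO}. Ch\'avez and Sheng \cite{ChavezSheng} treated even
moments of more general summands. Gao and Qian showed that the conjectured bound
fails for \(2<p<4\), and proved it in the remaining range
\cite[Theorem~1.1]{GaoQian}.

\begin{theorem}[Sharp Gaussian stability; Gao--Qian]\label{thm:main}
For all \(n\ge1\), all unit vectors \(a\in\R^n\), and all real \(p\ge4\),
\begin{equation}\label{eq:main}
\E|S|^p\le\mu_p-(\mu_p-1)q ,
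\end{equation}
and \(\mu_p-1\) cannot be replaced by a larger constant. If \(p=4\), the two
sides are always equal. If \(p>4\), they are equal if and only if \(a\) has
exactly one nonzero coordinate.
\end{theorem}

The proof in \cite{GaoQian}, the only earlier one we know, has three regimes.
For \(4\le p\le6\) it uses Haagerup's inequality when \(q\le1/2\) and moment
interpolation when \(q\ge1/2\). Both cases end in scalar inequalities that
require estimates for the digamma function. For \(p\ge5\) it uses the
description in \cite{BMNO} of the extremizers at fixed second and fourth
moments, then the central limit theorem, and then a comparison for a Riccati
equation.

We give one argument for the whole range, using none of these tools. Its
ingredients are integration by parts, the Cauchy--Schwarz inequality, and
Chebyshev's inequality for two monotone functions. It proves the following more
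general statement at no extra cost.

\begin{theorem}[Monotone fourth derivative]\label{thm:general}
Let \(\Phi\in C^4(\R)\) be even. Assume that \(\Phi^{(4)}\) has polynomial growth
and is nondecreasing on \([0,\infty)\). Then
\begin{equation}\label{eq:general}
\E\Phi(G)-\E\Phi(S)\ge q\,\bigl(\E\Phi(G)-\Phi(1)\bigr).
\end{equation}
The inequality is strict if \(q<1\) and \(\Phi^{(4)}\) is not constant.
\end{theorem}

The function \(|w|^{p-4}\) is monotone on \([0,\infty)\) for every \(p\ge4\),
whereas it fails to be convex for \(4<p<5\). This is why no threshold appears
at \(p=5\).

\subsection{Proof architecture}

Section~\ref{sec:proof} contains the entire proof. Lemma~\ref{lem:derivative}
computes the rate at which \(\E\Phi\) changes when variance passes from one sign
to a Gaussian. Lemma~\ref{lem:comparison} shows that the sum of these rates is
at least the rate for a single sign with the same total variance.
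Lemma~\ref{lem:profile} shows that the one-sign rate, divided by that variance,
is monotone. Integration along the path \((a_i^2-t)_+\) then gives
\eqref{eq:general}. Section~\ref{sec:further} records two by-products, which are
not needed for Theorem~\ref{thm:main}.

Several ingredients are known. Interpolation along the heat equation is
standard. The parabolic kernel in Lemma~\ref{lem:derivative} is the error kernel
of the trapezoidal rule, and it appears in this problem in
\cite[Section~2.1]{Jakimiuk}. The estimate \eqref{eq:density} is a bound on the
density of the zero-bias transform of Goldstein and Reinert
\cite{GoldsteinReinert}. The corresponding identity for Rademacher sums is
\cite[Lemma~4]{BMNO}, and it is also used in \cite{GaoQian} and
\cite{TangTkocz}. The order between laws in Lemma~\ref{lem:comparison} is
Birnbaum's peakedness order \cite{Birnbaum}. To our knowledge, the choice of
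path and the comparison with a single sign are new.

\subsection{Statement of AI use}

The proof and the text of this note were produced by an AI model.

\section{Sharp Gaussian stability by a single interpolation}\label{sec:proof}

\subsection{Transferring variance to a Gaussian}

Fix \(\Phi\) as in Theorem~\ref{thm:general}. For \(0\le s\le1\), put
\[
\Phi_s(w)=\E\Phi\bigl(w+\sqrt{1-s}\,G\bigr),\qquad
\psi_s(w)=\Phi_s^{(4)}(w)=\E\Phi^{(4)}\bigl(w+\sqrt{1-s}\,G\bigr).
\]
These functions are even in \(w\) and continuous in \((s,w)\). For \(s<1\) they
are smooth and satisfy the heat equations
\begin{equation}\label{eq:heat}
\partial_s\Phi_s=-\tfrac12\Phi_s'',\qquad
\partial_s\psi_s=-\tfrac12\psi_s''.
\end{equation}
If \(\psi\) is continuous, even, and nondecreasing on \([0,\infty)\), then every
random variable \(X\) satisfies
\begin{equation}\label{eq:tails}
\E\psi(X)=\psi(0)+\int_0^\infty\PP(|X|>u)\dd\psi(u).
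\end{equation}
For \(c,u>0\), the probability \(\PP(|w+cG|>u)\) is strictly increasing in
\(w\ge0\). Thus \eqref{eq:tails} with \(\psi=\Phi^{(4)}\) shows that \(\psi_s\) is
nondecreasing on \([0,\infty)\). It is strictly increasing there if \(s<1\) and
\(\Phi^{(4)}\) is not constant.

For \(y\in[0,\infty)^n\) with \(\sum_i y_i\le1\), write
\[
s=\sum_i y_i,\qquad b_i=\sqrt{y_i},\qquad W=\sum_i b_i\eps_i,\qquad
T_i=W-b_i\eps_i,
\]
and consider the continuous function
\[
F(y)=\E\Phi\bigl(W+\sqrt{1-s}\,G\bigr)=\E\Phi_s(W).
\]
Then \(F(0)=\E\Phi(G)\) and \(F(a_1^2,\ldots,a_n^2)=\E\Phi(S)\). Finally, let
\(V\) be independent of the signs, with density \(\frac34(1-v^2)\) on
\([-1,1]\).

\begin{lemma}[Rate of transfer]\label{lem:derivative}
If \(y_i>0\) and \(s<1\), then
\[
\frac{\partial F}{\partial y_i}(y)=-\frac{y_i}{6}\,\E\psi_s(T_i+b_iV).
\]
\end{lemma}

\begin{proof}
Put \(h(v)=\E\Phi_s(T_i+b_iv)\). The chain rule and \eqref{eq:heat} give
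\[
\frac{\partial F}{\partial y_i}
=\E\Bigl[\frac{\eps_i}{2b_i}\Phi_s'(W)-\frac12\Phi_s''(W)\Bigr]
=-\frac{h''(1)+h''(-1)-h'(1)+h'(-1)}{4y_i}.
\]
By two integrations by parts, the numerator of the last fraction equals
\[
\frac12\int_{-1}^1(1-v^2)h^{(4)}(v)\dd v
=\frac23\,\E h^{(4)}(V)
=\frac23\,y_i^2\,\E\psi_s(T_i+b_iV).\qedhere
\]
\end{proof}

\subsection{Comparison with a single sign}

\begin{lemma}[A single sign has the smallest rate]\label{lem:comparison}
Let \(\psi\) be continuous, even, and nondecreasing on \([0,\infty)\). If
\(s>0\), then
\begin{equation}\label{eq:comparison}
\sum_i y_i\,\E\psi(T_i+b_iV)\ge s\,\E\psi(\sqrt s\,V).
\end{equation}
The inequality is strict if \(\psi\) is strictly increasing on \([0,\infty)\) and
at least two of the \(y_i\) are positive.
\end{lemma}

\begin{proof}
Discard the indices with \(y_i=0\), and fix \(w\in\R\). The average of
\(\eps_i\sgn(W-w)\) over \(\eps_i\) is
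\[
\tfrac12\bigl(\sgn(T_i-w+b_i)-\sgn(T_i-w-b_i)\bigr),
\]
which is nonnegative and equals \(1\) when \(|T_i-w|<b_i\). Hence
\begin{equation}\label{eq:density}
\sum_i b_i\,\PP(|T_i-w|<b_i)\le\E\bigl[W\sgn(W-w)\bigr]\le\E|W|\le\sqrt s .
\end{equation}

Choose an independent index \(I\) with \(\PP(I=i)=y_i/s\), and put
\(Z=T_I+b_IV\). The left side of \eqref{eq:comparison} is \(s\,\E\psi(Z)\). We
may realize \(V\) as a product \(RU\) of independent variables, where \(U\) is
uniform on \([-1,1]\) and \(R\) has density \(3r^2\) on \((0,1)\). Indeed,
\(\int_{|v|}^1\frac{3r^2}{2r}\dd r=\frac34(1-v^2)\). Given \(R=r\), the density
of \(Z\) at \(w\) is
\[
\sum_i\frac{y_i}{s}\cdot\frac{\PP(|T_i-w|<rb_i)}{2rb_i}
\le\frac1{2rs}\sum_i b_i\,\PP(|T_i-w|<b_i)
\le\frac1{2r\sqrt s},
\]
by \eqref{eq:density}. Therefore, for all \(u\ge0\),
\[
\PP(|Z|\le u\mid R=r)\le\min\Bigl\{1,\frac{u}{r\sqrt s}\Bigr\}
=\PP\bigl(|\sqrt s\,rU|\le u\bigr).
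\]
Averaging over \(R\) gives \(\PP(|Z|>u)\ge\PP(|\sqrt s\,V|>u)\), and
\eqref{eq:comparison} follows from \eqref{eq:tails}.

If at least two \(y_i\) are positive, then \(\sqrt s<\sum_i b_i\). For \(u\)
between these two numbers, \(\PP(|Z|>u)>0=\PP(|\sqrt s\,V|>u)\). By
\eqref{eq:tails}, this gives the strict form.
\end{proof}

\subsection{The one-sign profile}

Define the continuous function
\[
m(s)=\E\psi_s(\sqrt s\,V),\qquad 0\le s\le1.
\]
For \(n=1\), Lemma~\ref{lem:derivative} reads \(F'(s)=-s\,m(s)/6\). Thus
\begin{equation}\label{eq:one-sign}
\E\Phi(G)-\Phi(1)=\frac16\int_0^1 s\,m(s)\dd s .
\end{equation}

\begin{lemma}[Monotonicity]\label{lem:profile}
The function \(m\) is nonincreasing on \([0,1]\). It is strictly decreasing if
\(\Phi^{(4)}\) is not constant.
\end{lemma}

\begin{proof}
Fix \(0<s<1\) and put \(h(v)=\psi_s(\sqrt s\,v)\), so that \(vh'(v)\ge0\).
Integration by parts gives
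\(\int_{-1}^1(1-v^2)h''(v)\dd v=\int_{-1}^1 2vh'(v)\dd v\). Hence, by
\eqref{eq:heat},
\[
m'(s)=\frac1{2s}\,\E\bigl[Vh'(V)-h''(V)\bigr]
=-\frac3{8s}\int_{-1}^1(1+v^2)\,vh'(v)\dd v\le0 .
\]
If \(\Phi^{(4)}\) is not constant, then \(h\) is strictly increasing on
\([0,1]\), and the last integral is positive.
\end{proof}

\subsection{Lowering all squared coefficients at the same speed}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For \(0\le t\le\tau:=\max_i a_i^2\), put
\[
y_i(t)=(a_i^2-t)_+,\qquad s(t)=\sum_i y_i(t).
\]
The function \(F(y(t))\) is continuous and runs from \(\E\Phi(S)\) to
\(\E\Phi(G)\). For \(t\notin\{0,a_1^2,\ldots,a_n^2\}\),
Lemmas~\ref{lem:derivative} and~\ref{lem:comparison} give
\begin{equation}\label{eq:rate}
\frac{\mathrm d}{\mathrm dt}F(y(t))
=\frac16\sum_i y_i\,\E\psi_s(T_i+b_iV)\ge\frac16\,s(t)\,m(s(t)),
\end{equation}
where the middle expression is evaluated at \(y=y(t)\). We integrate this, and
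we also sum the identities \(a_i^4=\int_0^\tau2y_i(t)\dd t\), to obtain
\begin{equation}\label{eq:integrated}
\E\Phi(G)-\E\Phi(S)\ge\frac16\int_0^\tau s(t)\,m(s(t))\dd t,
\qquad
q=\int_0^\tau 2s(t)\dd t .
\end{equation}

The piecewise linear function \(s(t)\) decreases strictly from \(1\) to \(0\). Its
slope is \(-N\), where \(N\) is the number of indices with \(a_i^2>t\). Take \(s\)
as the variable of integration, and let \(\nu\) be the probability measure
\(2s\dd s\) on \([0,1]\). Then \eqref{eq:integrated} and \eqref{eq:one-sign}
become
\[
\E\Phi(G)-\E\Phi(S)\ge\frac1{12}\int\frac mN\dd\nu,\qquad
q=\int\frac1N\dd\nu,\qquad
\E\Phi(G)-\Phi(1)=\frac1{12}\int m\dd\nu .
\]
A larger \(s\) corresponds to a smaller \(t\), so \(1/N\) is a nonincreasing
function of \(s\). So is \(m\), by Lemma~\ref{lem:profile}. Chebyshev's integral
inequality therefore gives
\[
\int\frac mN\dd\nu\ge\int\frac1N\dd\nu\int m\dd\nu ,
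\]
which proves \eqref{eq:general}.

If \(q<1\), then at least two of the \(y_i(t)\) are positive for all small
\(t>0\). If in addition \(\Phi^{(4)}\) is not constant, \eqref{eq:rate} is strict
for these \(t\), and hence so is \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For \(p=4\), \eqref{eq:main} is the identity \eqref{eq:fourth}. For \(p>4\), the
function \(\Phi(w)=|w|^p\) is even and \(C^4\), and
\(\Phi^{(4)}(w)=p(p-1)(p-2)(p-3)|w|^{p-4}\) is strictly increasing on
\([0,\infty)\). Theorem~\ref{thm:general} gives \eqref{eq:main}, with strict
inequality when \(q<1\). Finally, \(q=1\) means that \(a\) has exactly one nonzero
coordinate. Both sides of \eqref{eq:main} then equal \(1\), which also shows that
the constant is optimal for every \(p\ge4\).
\end{proof}

\section{Two further consequences}\label{sec:further}

\subsection{The reversed inequality for \texorpdfstring{$3\le p\le4$}{3 <= p <= 4}}

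Gao and Qian disprove \eqref{eq:main} for \(2<p<4\) with the sum
\((\eps_1+\eps_2)/\sqrt2\). On \([3,4]\), the opposite inequality in fact holds
for every coefficient vector.

\begin{corollary}
If \(3\le p\le4\), then \(\E|S|^p\ge\mu_p-(\mu_p-1)q\).
\end{corollary}

\begin{proof}
By continuity in \(p\), we may assume \(3<p<4\). For \(M>0\), put
\[
f_M(w)=\frac{p(p-1)(p-2)(p-3)}6\int_0^{|w|}(|w|-u)^3\min\{M,u^{p-4}\}\dd u .
\]
This function is even and \(C^4\), and its fourth derivative is a positive
multiple of \(\min\{M,|w|^{p-4}\}\). Theorem~\ref{thm:general} applied to
\(-f_M\) gives \(\E f_M(S)\ge qf_M(1)+(1-q)\E f_M(G)\). As \(M\to\infty\),
\(f_M(w)\) increases to \(|w|^p\), and monotone convergence completes the proof.
\end{proof}

\subsection{One spike and a Gaussian remainder}

The same lemmas recover the upper bound and the convexity assertion of
\cite[Theorem~1.2]{GaoQian}. That the bound is approached at every fixed \(q\)
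follows from the central limit theorem, as shown there.

\begin{proposition}[Fixed-\(q\) envelope]
Let \(\Phi\) be as in Theorem~\ref{thm:general}, and put
\[
g(x)=\E\Phi\Bigl(x^{1/4}\eps_1+\sqrt{1-\sqrt x}\,G\Bigr),\qquad 0\le x\le1.
\]
Then \(g\) is convex, and strictly convex unless \(\Phi^{(4)}\) is constant. If
\(\Phi^{(4)}\) is convex, then \(\E\Phi(S)\le g(q)\).
\end{proposition}

\begin{proof}
We have \(g(x)=F(\sqrt x,0,\ldots,0)\), so Lemma~\ref{lem:derivative} gives
\(g'(x)=-m(\sqrt x)/12\) on \((0,1)\). The first assertion follows from
Lemma~\ref{lem:profile}.

Now let \(\Phi^{(4)}\) be convex, and suppose that \(y_1\ge y_2>0\). Increase
\(y_1^2\) and decrease \(y_2^2\) at unit speed until \(y_2=0\). This preserves
\(\sum_i y_i^2\) and strictly decreases \(s\). By Lemma~\ref{lem:derivative} and
symmetry, the derivative of \(F\) along this path is
\[
\frac1{12}\,\E\bigl[h(b_1+b_2V)-h(b_2+b_1V)\bigr],
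\qquad
h(w)=\E\psi_s\Bigl(w+\sum_{j\ge3}b_j\eps_j\Bigr).
\]
The function \(h\) is even and convex, hence nondecreasing in \(|w|\). Also,
\[
(b_1+b_2V)^2-(b_2+b_1V)^2=(y_1-y_2)(1-V^2)\ge0 .
\]
Thus \(F\) does not decrease. Up to a permutation, at most \(n-1\) such moves
lead from \((a_1^2,\ldots,a_n^2)\) to \((\sqrt q,0,\ldots,0)\).
\end{proof}

\section{Concluding perspective}

The path is dictated by Lemma~\ref{lem:derivative}. When all squared
coefficients move at the same speed, each sign enters the derivative with weight
equal to its variance, and these are the weights for which the density bound
\eqref{eq:density} is available. Every step of the resulting estimate is an
equality for a single sign. The constant \(\mu_p-1\) therefore arises from
\eqref{eq:one-sign}, and \(\mu_p\) never has to be evaluated. The method does not
reach \(2<p<3\), where \(|w|^{p-4}\) is not locally integrable. The
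finite-dimensional \(L_p/L_4\) constant and the third-moment stability theorem of
\cite{GaoQian} are separate results and are not treated here.

\end{document}
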